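\documentclass[12pt,oneside]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IT}{\mathbb{T}}
\newcommand{\IF}{\mathbb{F}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left|#1\right|}
\renewcommand{\d}{{\rm d}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem*{alg}{Algorithm}

\title{Preasymptotic bounds for Monte Carlo integration\\
in terms of squared singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduction integrates the functions of a Hilbert space with an error of
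about $\sigma(n)/\sqrt n$, where $\sigma(n)$ is the $n$-th singular value of the
embedding into $L^2$. We give bounds in which $\sigma(n)$ is replaced by its square.
For the Sobolev space of mixed smoothness $r$ on the $d$-torus, no randomized
algorithm has an error below $\sigma(2n)^2/(12\sqrt n)$.
If $n=\lceil d^x\rceil$ with a noninteger $x>1$ and $d$ is large,
this bound is attained up to a factor that depends only on $x$.
If $r$ is sufficiently large, it is attained up to an arbitrarily small loss in the
exponent $2$ for all $n$ between a power of $d$ and $e^{cd}$.
The result for $n=\lceil d^x\rceil$ extends to tensor powers of any space whose
first singular function is constant and which contains the square of the second.
For the same sample sizes and $r\geq2$, rules with equal weights reach the
exponent $1.86$ on the cube.
\end{abstract}

\section{Introduction}

Suppose that the integral $I(f)$ of a function with respect to a probability
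measure has to be computed from $n$ function values. The nodes may be chosen at
random and adaptively. All we know is that $f$ belongs to the unit ball $F_\circ$
of a Hilbert space $F$ which is compactly embedded in $L^2$.
The best possible error is
\[
 e(n)=\inf_{Q_n}\,\sup_{f\in F_\circ}\left(\IE\abs{I(f)-Q_n(f)}^2\right)^{1/2}.
\]
Let $\sigma(1)\geq\sigma(2)\geq\dots$ be the singular values of the embedding.
Krieg \cite[Corollary~3]{k} used an optimal randomized $L^2$-approximation as a
control variate and obtained
\begin{equation}\label{old}
 e(2n)\leq c\,\frac{L(n)}{\sqrt n}
\end{equation}
for every regularly decreasing majorant $L$ of $\sigma$.
The constant depends only on the order of decay of $L$.

His main application \cite[Example~5]{k} is the Sobolev space of mixed smoothness
$r$ on the $d$-torus. For fixed $d$, the error $e(n)$ has the order $n^{-r-1/2}$,
see Ullrich \cite{u}, so that \eqref{old} is off by a logarithmic factor only.
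This asymptotic result says nothing unless $n$ is exponentially large in $d$.
For smaller $n$, one combines \eqref{old} with the preasymptotic estimates for
$\sigma(n)$ from \cite{ksu,k2}. The bounds for randomized lattice rules by
Kritzer, Kuo, Nuyens and Ullrich \cite{kknu} and Goda and Krieg \cite{gk}
do not go below the order $\sigma(n)/\sqrt n$ either. Two questions remain.
\begin{itemize}
 \item How much can an algorithm gain over direct simulation
 before the asymptotic rate sets in?
 \item Is variance reduction optimal in this range?
\end{itemize}

We show that the gain is limited by the \emph{square} of the singular values,
and that this limit can be approached. We write $\theta=\sigma(2)$.
On the torus, $\theta$ is close to $(2\pi)^{-r}$, and $\sigma(n)$ is roughly
$\theta^t$ if $n$ is roughly $(d/t)^t$.

\begin{thm}\label{torus}
Let $F$ be the Sobolev space of mixed smoothness $r\in\IN$ on the $d$-torus.
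\begin{itemize}
 \item[(a)] For all $n$, $d$ and $r$, we have
 \[
  e(n)\geq\frac{\sigma(2n)^2}{12\sqrt n}.
 \]
 \item[(b)] For every $\varepsilon\in(0,1]$, there is a constant $C_\varepsilon$
 such that for all $r,t\in\IN$, $d\geq C_\varepsilon t$ and
 $n\geq(d/t)^{(1+\varepsilon)t}$, we have
 \[
  e(n)\leq\frac{26}{\sqrt n}\left(\frac{70\,\theta}{\sqrt\varepsilon}\right)^{2t+2}.
 \]
\end{itemize}
\end{thm}

For polynomial sample sizes with noninteger exponent, the two bounds match up to a
factor that is independent of the smoothness and the dimension.

\begin{cor}\label{poly}
For every noninteger $x>1$, there are $C_x$ and $d_x$ such that the spaces of
Theorem~\ref{torus} satisfy
\[
 \frac{1}{12}\,\frac{\sigma(n)^2}{\sqrt n}\leq e(n)\leq C_x\,\frac{\sigma(n)^2}{\sqrt n}
 \qquad\text{for all } r\in\IN,\ d\geq d_x \text{ and } n=\lceil d^x\rceil.
\]
\end{cor}

For large smoothness, the exponent $2$ persists up to exponential sample sizes.

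\begin{cor}\label{range}
For every $\delta\in(0,1]$, there are $r_0,C,c>0$ such that the spaces of
Theorem~\ref{torus} satisfy
\[
 \frac{1}{12}\,\frac{\sigma(2n)^2}{\sqrt n}\leq e(n)\leq\frac{\sigma(2n)^{2-\delta}}{\sqrt n}
 \qquad\text{for all } r\geq r_0,\ d\geq2 \text{ and } d^C\leq n\leq e^{cd}.
\]
\end{cor}

Corollary~\ref{poly} is not tied to periodicity or to Sobolev norms.

\begin{thm}\label{general}
Let $F_1$ be a Hilbert space of real functions on a standard Borel probability
space, compactly embedded in $L^2$. Assume that its first singular function is the
constant $1$, with singular value $1$, and that its second singular function $b$
has the singular value $\theta\in(0,1)$. Let $F$ be the $d$-th tensor power of
$F_1$ and $n=\lceil d^x\rceil$ with a noninteger $x>1$.
If $d$ is sufficiently large in terms of $F_1$ and $x$, then
\[
 e(n)\leq C_x\,\frac{\sigma(n)^2}{\sqrt n},
 \qquad\text{and}\qquad
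 e(n)\geq\frac1{13}\,\frac{\sigma(n)^2}{\sqrt n}\quad\text{if } b^2\in F_1.
\]
The constant $C_x$ depends only on $x$.
\end{thm}

In Corollary~\ref{poly} and Theorem~\ref{general} we have
$\sigma(n)=\theta^{\lceil x\rceil}$. The point is that $C_x$ does not depend on the
space. These results improve on \eqref{old} if $\theta$ is small, but they do not
determine the best exponent for a fixed space. For Sobolev spaces on the cube,
$\theta$ is never small. There, a different method comes close to the square.

\begin{thm}\label{cube}
Let $F$ be the Sobolev space of mixed smoothness $r\geq2$ on $[0,1]^d$ and
$n=\lceil d^x\rceil$ with a noninteger $x>1$. Then
\[
 \frac{13^{-\lceil x\rceil}}{12}\leq\liminf_{d\to\infty}\sqrt n\,e(n)
 \leq\limsup_{d\to\infty}\sqrt n\,e(n)\leq\sqrt2\cdot11^{-\lceil x\rceil}.
\]
The upper bound holds for unbiased rules with equal weights.
For large $d$, we have $\sigma(n)\geq13^{-\lceil x\rceil/2}$ and hence
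$11^{-\lceil x\rceil}\leq\sigma(n)^{1.86}$.
\end{thm}

The first two theorems rest on a variance bound for arbitrary square integrable
functions, Theorem~\ref{variance} in Section~\ref{method}.
A control variate built from about $d^t$ samples can remove interactions of $t$
variables. Our rule uses slightly more samples and removes the low frequencies of
all interactions of up to $2t+1$ variables. On the remaining terms, it loses only a
constant factor per active variable against direct simulation. This factor does not
depend on $d$. That is essential, since even a factor $\ln d$ would outweigh
the gain $\theta$ for large $d$.

A factor two in the order of exactness is familiar from the lower bounds of Rao
\cite{rao} for orthogonal arrays and Stroud \cite{stroud} for cubature formulas.
Kuperberg \cite{kup} attained Stroud's order on the cube with binary BCH codes, and
the rule behind Theorem~\ref{cube} is a randomized version of his idea.
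Dillon \cite{dillon} attained the corresponding order with signed weights on the
sphere. These results concern exactness for a fixed total degree.
Owen \cite{owen} used orthogonal arrays to remove interactions of low order from
the variance, and Zech and Schwab \cite{zs} used the cancellation of first order
terms to improve the rate of sparse grids for holomorphic integrands.
Our construction borrows antithetic differences from Giles and Szpruch \cite{gs}
and the random evaluation of a telescoping sum from Rhee and Glynn \cite{rg}.

The lower bound is proved in Section~\ref{lower}. Section~\ref{tensor} contains the
proofs of Theorems~\ref{torus} and~\ref{general} and of the corollaries.
The cube is treated in Section~\ref{equal}.

\section{The Setting}

A randomized algorithm is a measurable map $Q_n$ on $F\times\Omega$, where $\Omega$
is a probability space, such that every realization uses at most $n$ function
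values. Our lower bounds hold for all such algorithms. Our upper bounds are
achieved by \emph{rules}, that is, by sums $\sum_i a_if(x_i)$ with random nodes and
weights that do not depend on $f$. The weights may be negative.
The singular functions of $F\hookrightarrow L^2$ are orthogonal in both spaces,
and we normalize them in $L^2$.

The Sobolev space of mixed smoothness $r$ on the torus $\IT^d=(\mathbb R/\IZ)^d$ or
on the cube $[0,1]^d$ has the norm
\[
 \norm f_F^2=\sum_{\norm\alpha_\infty\leq r}\norm{D^\alpha f}_2^2,
\]
as in \cite{k}. It is the $d$-th tensor power of the univariate space.

For $k\in\IZ^d$, let $e_k(x)=\exp(2\pi i\,k\cdot x)$. We write $\abs k_0$ for the
number of nonzero entries of $k$ and $\abs k_*$ for the product of their absolute
values. On the torus, the singular values are the numbers
\[
 \sigma_k=\prod_{j=1}^d\rho(k_j)^{-1},\qquad\text{where}\quad
 \rho(m)^2=\sum_{i=0}^r(2\pi m)^{2i}.
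\]
Thus $\theta=1/\rho(1)$. Since $1+4\pi^2\leq49$, we have
\begin{equation}\label{basic}
 7^{-r}\leq\theta\leq(2\pi)^{-r},\qquad
 \sigma_k\leq\theta^{\abs k_0},\qquad
 \sigma_k\leq\abs k_*^{-r}.
\end{equation}
For $t,K\in\IN$, we put
\[
 \mathcal A_d(t,K)=\left\{k\in\IZ^d:\ \abs k_0\leq2t+1,\ \abs k_*\leq K^{2t+1}\right\}.
\]
If $B$ is a power of two, then $\IF_B$ is the field with $B$ elements and
$\tr:\IF_B\to\IF_2$ is its trace.

\section{A Method for Integration on the Torus}\label{method}

The aim of this section is the following result.

\begin{thm}\label{variance}
For all $\varepsilon\in(0,1]$ and $K\in\IN$, there is a constant $C(\varepsilon,K)$
with the following property. If $t\in\IN$, $d\geq C(\varepsilon,K)\,t$ and
$n\geq(d/t)^{(1+\varepsilon)t}$, then there is an unbiased rule $Q_n$ with at most
$n$ nodes such that
\[
 \IE\abs{I(f)-Q_n(f)}^2\leq\frac{640}{n}\sum_{k\notin\mathcal A_d(t,K)}
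 \left(\frac{4900}{\varepsilon}\right)^{\abs k_0}|\hat f(k)|^2
 \qquad\text{for all } f\in L^2(\IT^d).
\]
\end{thm}

The idea is to give the same value to all variables in a block and then to correct
for this by splitting the blocks. A split is felt only if the block contains two
active variables. A term with $2t+1$ active variables therefore feels at most $t$
disjoint splits at once. Each correction is an integral in few variables, for which
ordinary variance reduction suffices. We use it with conditioned least squares,
compare \cite{cdl,hnp}.

\begin{lemma}\label{inner}
Let $\Lambda\subset\IZ^m$ be finite, nonempty and symmetric, and let
$N\geq8\abs\Lambda^2$ be a real number. There is an unbiased rule on $\IT^m$ with at
most $4N$ nodes which is exact for all $e_l$ with $l\in\Lambda$ and whose variance
is at most $9\norm g_2^2/N$ for every $g\in L^2(\IT^m)$.
\end{lemma}

\begin{proof}
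Draw $\lceil N\rceil$ independent uniform points, and let $G$ be the empirical Gram
matrix of $(e_l)_{l\in\Lambda}$. The squared Frobenius norm of $G-{\rm Id}$ has
expectation at most $\abs\Lambda^2/N\leq1/8$. With probability at least $1/2$, all
eigenvalues of $G$ are thus at least $1/2$. We condition on this event.
Let $Pg$ be the least squares fit from the span of these $e_l$. Then
$\norm{Pg}_2^2$ is at most twice the empirical mean of $\abs g^2$.
Hence $\IE\norm{Pg}_2^2\leq4\norm g_2^2$ and $\IE\norm{g-Pg}_2^2\leq9\norm g_2^2$.
The rule adds $I(Pg)$ to the mean of $g-Pg$ over $\lceil N\rceil$ new independent
uniform points.
\end{proof}

From now on, we fix $t,K,h\in\IN$ and a power of two $B$ with
\begin{equation}\label{B}
 B\geq\max\left\{220K^2,\ (h+40)^2\right\}.
\end{equation}

We first describe a single split into $B$ parts, which are indexed by $\IF_B$.
Fix $u\in\IT^{\IF_B}$. For a map $\tau:\IF_B\to\IF_B$, let $[\tau]$ be the point
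mass at $(u_{\tau(z)})_{z\in\IF_B}$. We write $[b]$ if $\tau$ has the constant value
$b$. For $a,b,b'\in\IF_B$, let $\tau_{a,b,b'}(z)$ be $b$ if $\tr(az)=0$ and $b'$
otherwise. Consider the probability measures
\begin{gather*}
 X=\frac1{B(B-1)}\sum_{a\neq0}\sum_b\,[z\mapsto az+b],\qquad
 Y=\frac1B\sum_b\,[b],\\
 Z=\frac1{B^2(B-1)}\sum_a\sum_{b\neq b'}\,[\tau_{a,b,b'}]
\end{gather*}
and the signed measures
\[
 S_a(u)=\frac1B\Bigl([\tau_{a,0,1}]+[\tau_{a,1,0}]-[0]-[1]\Bigr)\quad(a\in\IF_B),
 \qquad S_*(u)=X-2Z+Y.
\]

\begin{lemma}\label{local}
These measures have the following properties.
\begin{itemize}
 \item[(i)] For $a\in\IF_B$, the measure $S_a(u)$ has at most $4$ atoms and total
 variation at most $4/B$. It annihilates all functions of at most one coordinate.
 \item[(ii)] The measure $S_*(u)$ has at most $B^3$ atoms and total variation at
 most $4$. It annihilates all functions of at most two coordinates.
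 \item[(iii)] The sum of $\int S_\ell(u)\,\d u$ over $\ell\in\IF_B\cup\{*\}$ is the
 uniform distribution on $\IT^{\IF_B}$ minus the uniform distribution on its diagonal.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) and the bounds in (ii) can be read off from the definition. Let $z\neq z'$.
Under $X$, the pair $(\tau(z),\tau(z'))$ is uniform on the pairs of distinct
elements. Under $Y$, it is uniform on the pairs of equal elements.
Since $\tr(a(z-z'))=0$ for exactly half of all $a$, its distribution under $Z$ is
the average of these two. This proves (ii).
The mean of $[\tau_{a,b,b'}]$ over $u$ is the same for all $b\neq b'$.
Hence $\sum_{a\in\IF_B}S_a$ has the same mean as $2Z-2Y$, and the sum in (iii) is
the mean of $X-Y$.
\end{proof}

Until the end of the proof of Lemma~\ref{error}, let
\[
 d=tB^{h+4},\qquad N=B^{(h+38)t},\qquad L=tB.
\]
We divide $\{1,\dots,d\}$ into $tB^4$ \emph{blocks} of size $B^h$.
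Every block with more than one element is divided further into $B$ blocks of equal
size, its \emph{children}, which we index by $\IF_B$.
Let $\mathcal P$ be the set of all blocks with more than one element, and put
$\varphi_p=\abs p/d$. Since $\mathcal P$ consists of $h$ generations,
\begin{equation}\label{phi}
 \sum_{p\in\mathcal P}\varphi_p=h\qquad\text{and}\qquad\varphi_p\leq\frac1{LB^3}.
\end{equation}

A set $U\subset\mathcal P$ is \emph{closed} if it contains all ancestors of its
members. The maximal blocks that do not belong to $U$ then form a partition
$\Pi(U)$ of $\{1,\dots,d\}$. Let $I_U(f)$ be the expectation of $f$ if all variables
in a block of $\Pi(U)$ share one value and these values are independent and uniform.
Here and in the next two lemmas, $f$ is continuous. Note that $I_{\mathcal P}=I$.
For a set $W\subset\mathcal P$ of pairwise disjoint blocks, possibly empty, let
$U(W)$ be the smallest closed set that contains $W$, and put
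\[
 \Delta_W=\sum_{V\subset W}(-1)^{\abs V}I_{U(W)\setminus V}.
\]

A \emph{configuration} $w$ is such a set $W$ together with a label
$\ell_p\in\IF_B\cup\{*\}$ for every $p\in W$. We write $\abs w=\abs W$.
The partition $\Pi(U(W))$ contains the children of each $p\in W$.
For $y\in\IT^{\Pi(U(W))}$, let $y^p\in\IT^{\IF_B}$ consist of the entries that
belong to these children. We form the product of the measures $S_{\ell_p}(y^p)$ for
$p\in W$ and of the point masses at the remaining entries of $y$.
By repeating each coordinate over its block, we regard this product as a signed
measure on $\IT^d$. Let $g_wf(y)$ be the integral of $f$ with respect to it.

\begin{lemma}\label{decomp}
We have $I=\sum_W\Delta_W$. Moreover, $\Delta_W(f)$ is the sum of the integrals
$\int g_wf(y)\,\d y$ over all configurations $w$ on $W$.
\end{lemma}

\begin{proof}
The map $W\mapsto U(W)$ is a bijection onto the closed sets, and its inverse takes
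the minimal blocks. Fix a closed set $U$. The pairs $(W,V)$ with
$U(W)\setminus V=U$ correspond to the subsets $V$ of $\Pi(U)\cap\mathcal P$.
The coefficient of $I_U$ in $\sum_W\Delta_W$ is therefore zero, unless
$\Pi(U)\cap\mathcal P$ is empty. In that case $U=\mathcal P$ and the coefficient
is one. The second claim follows by applying Lemma~\ref{local}(iii) to each $p\in W$.
\end{proof}

To a labelled block $p$, we attach the following numbers.
\[
 \begin{array}{c|cccc}
  \text{label} & \nu_p & \alpha_p & c_p & \pi_p\\ \hline
  \ell_p\in\IF_B & 2 & 4/B & 4 & \varphi_p/(4hB)\\
  \ell_p=* & 3 & 4 & B^3 & \varphi_p/(4h)
 \end{array}
\]
One value of $g_wf$ requires at most $\prod_{p\in W}c_p$ values of $f$.
We call $w$ \emph{active} for $k\in\IZ^d$ if every $p\in W$ contains at least
$\nu_p$ elements of the support of $k$. Since $e_k$ is a product of univariate
functions, Lemma~\ref{local} gives
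\begin{equation}\label{active}
 \abs{g_we_k}\leq\prod_{p\in W}\alpha_p,\qquad\text{and}\qquad
 g_we_k=0\quad\text{unless $w$ is active for $k$}.
\end{equation}
The sample size for the configuration $w$ will be
\[
 N_w=N\,\abs w!\,\prod_{p\in W}\frac{\pi_p}{c_p}.
\]

Let $\abs w\leq t$. Then $g_wf$ depends on $m\leq tB^4+thB\leq2tB^4$ variables, and
we put $\Lambda_w=\mathcal A_m(t,2K)$. Since $4e^4\leq220$, we have
\begin{align*}
 \abs{\Lambda_w}
 &\leq(4K^2B^4)^{2t+1}\sum_{l\in\IZ^m}B^{-4\abs l_0}\abs l_*^{-2}
 \leq(4K^2B^4)^{2t+1}\left(1+4B^{-4}\right)^m\\
 &\leq(4e^4K^2B^4)^{2t+1}\leq B^{15t}.
\end{align*}
On the other hand, $\varphi_p\geq B/d$ implies $\pi_p/c_p\geq(4htB^{h+6})^{-1}$, and
$j!/t^j\geq e^{-t}$ holds for $0\leq j\leq t$. With \eqref{B}, we obtain
\begin{equation}\label{enough}
 N_w\geq N\left(4ehB^{h+6}\right)^{-t}\geq B^{31t}\geq8\abs{\Lambda_w}^2.
\end{equation}

\begin{alg}
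The rule $\widetilde Q$ is defined as follows. All random choices are independent.
\begin{itemize}
 \item Permute the variables of $f$ uniformly at random.
 \item For each $w$ with $\abs w\leq t$, estimate the integral of $g_wf$ by the rule
 of Lemma~\ref{inner} for $\Lambda_w$ and $N_w$. This is possible by \eqref{enough}.
 \item For each $w$ with $t<\abs w\leq L$, draw a Poisson number of uniform points,
 with mean $N_w$. Sum $g_wf$ over these points and divide by $N_w$.
 \item Return the sum of all these estimates.
\end{itemize}
\end{alg}

An estimate of the second kind is unbiased and has the variance
$\norm{g_wf}_2^2/N_w$. This remains true if $N_w$ is much smaller than one.

\begin{lemma}\label{error}
The expected number of nodes of $\widetilde Q$ is at most $8N$.
Every realization is exact for all $e_k$ with $k\in\mathcal A_d(t,K)$.
For all other $k$, we have
\[
 \IE\,|\widetilde Q(e_k)|^2\leq\frac{10}{N}\,(91h)^{\abs k_0}.
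\]
\end{lemma}

\begin{proof}
By \eqref{phi}, the sum of $\pi_p$ over all labelled blocks is $1/2$.
The expected number of nodes is thus at most
\[
 4\sum_wN_w\prod_{p\in W}c_p=4N\sum_w\abs w!\prod_{p\in W}\pi_p
 \leq4N\sum_{j\geq0}2^{-j}=8N.
\]

Let $k\in\mathcal A_d(t,K)$, a set which is invariant under permutations.
No configuration with $\abs w>t$ is active for $k$. If $\abs w\leq t$, then $g_we_k$
is a linear combination of functions $e_l$, where the entries of $l$ are sums of
entries of $k$ over disjoint index sets. This implies $\abs l_0\leq\abs k_0$ and
$\abs l_*\leq2^{\abs k_0}\abs k_*$, and hence $l\in\Lambda_w$.
Exactness now follows from Lemmas~\ref{inner} and~\ref{decomp}.

Let $k\neq0$ be arbitrary and $s=\abs k_0$. We denote the permuted frequency by
$k'$. Its support is a uniformly distributed set of size $s$. Given $k'$, the
estimates are independent and unbiased. By Lemma~\ref{decomp} and $I(e_k)=0$,
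\begin{equation}\label{split}
 \IE\,|\widetilde Q(e_k)|^2\leq\IE\,\Bigl|\sum_{\abs W>L}\Delta_W(e_{k'})\Bigr|^2
 +9\sum_{\abs w\leq L}\frac{\IE\norm{g_we_{k'}}_2^2}{N_w}.
\end{equation}

We start with the first term. The number $\Delta_W(e_{k'})$ is a product of
indicators and differences of two indicators, so its modulus is at most one.
It vanishes unless each $p\in W$ contains two elements of the support.
Such a set $W$ has at most $s/2$ blocks, and each of them is determined by one
element of the support and a generation. There are thus at most $2^sh^{s/2}$ such
sets. The first term is zero if $s\leq2L$. Otherwise, \eqref{B} yields
$N\leq e^L\leq e^{s/2}$, and the term is at most $(4h)^s\leq(7h)^s/N$.

We turn to the second term. Any $\nu$ given positions belong to the support of $k'$
with probability at most $(s/d)^\nu$. Since the blocks of $W$ are disjoint, $w$ is
active with probability at most $\prod_{p\in W}(s\varphi_p)^{\nu_p}/\nu_p!$, and it
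is never active if $\abs w>s/2$. By \eqref{active}, the second term in \eqref{split}
is at most
\[
 \frac9N\sum_{0\leq j\leq\min\{L,s/2\}}\frac{\Sigma^j}{(j!)^2},
 \qquad\text{where}\quad
 \Sigma=\sum_{p\text{ labelled}}\frac{(s\varphi_p)^{\nu_p}}{\nu_p!}\,
 \frac{\alpha_p^2\,c_p}{\pi_p}.
\]
We insert the values from the table and use \eqref{phi}. This gives
\[
 \Sigma=128\,hs^2\sum_{p\in\mathcal P}\varphi_p
 +\frac{32}3\,hs^3B^3\sum_{p\in\mathcal P}\varphi_p^2
 \leq128\,h^2s^2\left(1+\frac{s}{12L}\right).
\]
For $j\leq\min\{L,s/2\}$, it follows that
$\Sigma^j\leq(128h^2)^{s/2}e^{s/12}s^{2j}$. Since $\sum_j(s^j/j!)^2\leq e^{2s}$ and
$\sqrt{128}\,e^{25/12}\leq91$, the second term is at most $9(91h)^s/N$.
\end{proof}

The bound on $\Sigma$ explains the two kinds of labels. Pairs of active variables
are treated with four points, however large $B$ is. The expensive measure $S_*$
reacts only to triples, which are rare. We can therefore let $B$ grow with $d$ and
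keep the number $h$ of generations fixed.

\begin{proof}[Proof of Theorem~\ref{variance}]
Let $h=\lceil50/\varepsilon\rceil$, so that $91h\leq4900/\varepsilon$.
Let $B$ be the smallest power of two with $B^h\geq d/t$.
If $d/t$ is large enough in terms of $\varepsilon$ and $K$, then \eqref{B} holds and
\[
 B^{h+40}\leq2^{h+40}(d/t)^{1+4\varepsilon/5}\leq(d/t)^{1+\varepsilon}.
\]
In particular, $n\geq16N$. We add dummy variables to $f$, so that the dimension
becomes $tB^{h+4}$.

Condition $\widetilde Q$ on the event that it has at most $16N$ nodes.
This event has probability at least $1/2$. The resulting rule $\sum_ia_if(x_i)$ is
still exact on $\mathcal A_d(t,K)$, and the error bound of Lemma~\ref{error} at most
doubles. With an independent uniform shift $\xi$, put
\[
 Q(f)=\sum_ia_if(x_i+\xi).
\]
This rule is defined almost surely for every $f\in L^2$. It is unbiased, because
$\sum_ia_i=1$. Parseval's identity with respect to $\xi$ yields
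\[
 \IE\abs{I(f)-Q(f)}^2=\sum_{k\neq0}|\hat f(k)|^2\,\IE\,\Bigl|\sum_ia_ie_k(x_i)\Bigr|^2
 \leq\frac{20}N\sum_{k\notin\mathcal A_d(t,K)}(91h)^{\abs k_0}|\hat f(k)|^2.
\]
Let $Q_n$ be the average of $\lfloor n/(16N)\rfloor\geq n/(32N)$ independent copies
of $Q$.
\end{proof}

\section{A Lower Bound}\label{lower}

The next lemma applies to every Hilbert space of functions on a probability space.
It combines the rank argument of Rao and Stroud with Bakhvalov's passage to an
average case. Gaussian measures were used for this passage by Heinrich \cite{h}.
For related bounds on deterministic rules, see Krieg and Vyb\'iral \cite{kv}.

\begin{lemma}\label{rank}
Let $\phi_1,\dots,\phi_{2n}$ be real functions which are orthonormal in $L^2$ and
whose products $\phi_i\phi_j$ belong to $F$. Then
\[
 e(n)\geq\frac1{12R\sqrt n},\qquad\text{where}\quad
 R^2=\frac1{4n^2}\sum_{i,j=1}^{2n}\norm{\phi_i\phi_j}_F^2.
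\]
\end{lemma}

\begin{proof}
Let $G$ be a $2n\times2n$ matrix of independent standard Gaussians and
\[
 f=\frac1{4nR}\sum_{i,j}G_{ij}\phi_i\phi_j.
\]
Then $\IE\norm f_F^2=1/4$, so that $f\in F_\circ$ with probability at least $3/4$.
Put $v(x)=(\phi_i(x))_i$. In terms of the Frobenius scalar product,
\[
 4nR\,f(x)=\langle G,v(x)v(x)^\top\rangle\qquad\text{and}\qquad
 4nR\,I(f)=\langle G,{\rm Id}\rangle.
\]
Fix a realization of an algorithm, and let $x_1,\dots,x_n$ be its adaptively chosen
nodes. Let $H$ be the span of the matrices $v(x_i)v(x_i)^\top$.
We condition on the function values one after the other. Given all of them, $G$ is
Gaussian, and its covariance is the orthogonal projection onto $H^\perp$.
Every matrix in $H$ has rank at most $n$ and hence distance at least $\sqrt n$ from
${\rm Id}$. The conditional distribution of $I(f)$ is therefore Gaussian with
standard deviation at least $1/(4R\sqrt n)$.

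A Gaussian variable differs from any given number by at least two thirds of its
standard deviation with probability at least $1/2$. With probability at least $1/4$,
we thus have both $f\in F_\circ$ and an error of at least $1/(6R\sqrt n)$.
The claim follows from Fubini's theorem.
\end{proof}

\begin{lemma}\label{limit}
Let $F$ be the $d$-th tensor power of a space $F_1$ with $\norm1_{F_1}=1$.
Let $b\in F_1$ be real with $I(b)=0$, $\norm b_2=1$ and $b^2\in F_1$.
If $n=\lceil d^x\rceil$ with a noninteger $x>1$, then
\[
 \liminf_{d\to\infty}\sqrt n\,e(n)\geq\frac1{12}\norm b_{F_1}^{-2\lceil x\rceil}.
\]
\end{lemma}

\begin{proof}
The functions $\phi_u(y)=\prod_{j\in u}b(y_j)$, where $u\subset\{1,\dots,d\}$ has
size $\lceil x\rceil$, are orthonormal. For large $d$, there are more than $2n$ of
them, and we choose $2n$ distinct ones at random.
The norm $\norm{\phi_u\phi_v}_F$ is bounded independently of $d$, and it equals
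$\norm b_{F_1}^{2\lceil x\rceil}$ if $u$ and $v$ are disjoint.
The expected proportion of pairs that are not disjoint tends to zero.
Hence $\IE R^2$ tends to $\norm b_{F_1}^{4\lceil x\rceil}$.
Apply Lemma~\ref{rank} to a choice with $R^2\leq\IE R^2$.
\end{proof}

\section{Integration in Tensor Product Spaces}\label{tensor}

We write $\lambda=4900/\varepsilon$ in this section. The upper bounds to be proved
have the form
\begin{equation}\label{goal}
 e(n)^2\leq\frac{640}n\left(\lambda\theta^2\right)^{2t+2}.
\end{equation}
Since $\sigma(1)=1$, direct simulation gives $e(n)^2\leq1/n$.
We may therefore assume $\lambda\theta^2\leq1$ whenever we prove \eqref{goal}.

\begin{proof}[Proof of Theorem~\ref{torus}]
(a) We use the singular functions that are tensor products of $1$,
$\sqrt2\cos(2\pi k\,\cdot)$ and $\sqrt2\sin(2\pi k\,\cdot)$.
Consider two univariate factors with frequencies $k\geq l\geq1$.
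Their product is a sum of two orthogonal terms, each of which is a sine or cosine
up to sign, with the frequencies $k+l$ and $k-l$. Both terms have squared Sobolev
norm at most $\rho(k+l)^2/2$. The norm of the product is thus at most
\[
 \rho(k+l)\leq2^r\rho(k)\leq\rho(k)\rho(l).
\]
The bound $\rho(k)\rho(l)$ is trivial for $l=0$. The first $2n$ singular functions
consequently satisfy
$\norm{\phi_i\phi_j}_F\leq\norm{\phi_i}_F\norm{\phi_j}_F\leq\sigma(2n)^{-2}$,
and Lemma~\ref{rank} applies.

(b) We use Theorem~\ref{variance} with $K=49$ and put
$C_\varepsilon=C(\varepsilon,49)$. To obtain \eqref{goal}, it suffices to show that
\[
 \lambda^{\abs k_0}\sigma_k^2\leq\left(\lambda\theta^2\right)^{2t+2}
 \qquad\text{for all } k\notin\mathcal A_d(t,49).
\]
If $\abs k_0\geq2t+2$, this follows from $\sigma_k\leq\theta^{\abs k_0}$.
Otherwise, we have $\abs k_*>49^{2t+1}$, and \eqref{basic} gives
$\sigma_k\leq7^{-r(4t+2)}\leq\theta^{2t+2}$.
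\end{proof}

\begin{proof}[Proof of Corollary~\ref{poly}]
Let $t=\lfloor x\rfloor$. By \eqref{basic}, every $k$ with $\sigma_k>\theta^{t+1}$
satisfies $\abs k_0\leq t$ and $\abs k_*\leq7^{t+1}$. There are $O(d^t)$ such
frequencies, uniformly in $r$. At least $\binom d{t+1}$ frequencies satisfy
$\sigma_k=\theta^{t+1}$. Hence $\sigma(n)=\sigma(2n)=\theta^{t+1}$ if $d$ is large in
terms of $x$. Now apply Theorem~\ref{torus} with $\varepsilon=(x-t)/t$.
This gives $C_x=26\lambda^{t+1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{range}]
Put $\varepsilon=\delta/10$, $C_1=\max\{C_\varepsilon,2^{1/\varepsilon}\}$,
$C=1/\varepsilon$ and $c=1/(2C_1)$. The inequality $2^C\leq e^{cd}$ implies
$d\geq C_1$. Let $\tau$ be the smallest positive integer with $(d/\tau)^\tau\geq n$.
The integer $\lfloor d/C_1\rfloor\geq cd$ satisfies this inequality, and so
$C\leq\tau\leq d/C_1$. There are $2^\tau\binom d\tau\geq2n$ frequencies with $\tau$
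entries $\pm1$ and all other entries zero. Thus $\sigma(2n)\geq\theta^\tau$.

Let $t=\lfloor(\tau-1)/(1+\varepsilon)^2\rfloor$.
Since $\tau\geq1/\varepsilon\geq10$, we have $t+1\geq(1-3\varepsilon)\tau$ and
$t\geq\tau/2$. Hence $d/t\leq2d/\tau\leq(d/\tau)^{1+\varepsilon}$, and the minimality
of $\tau$ gives
\[
 (d/t)^{(1+\varepsilon)t}\leq(d/\tau)^{\tau-1}<n.
\]
By \eqref{basic}, there is some $r_0$ such that
$26\cdot70/\sqrt\varepsilon\leq\theta^{-\varepsilon}$ for all $r\geq r_0$.
Theorem~\ref{torus}(b) then yields
\[
 \sqrt n\,e(n)\leq\theta^{(1-\varepsilon)(2t+2)}\leq\theta^{(2-8\varepsilon)\tau}
 \leq\sigma(2n)^{2-\delta}.
\]
The lower bound is Theorem~\ref{torus}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
Let $t=\lfloor x\rfloor$ and $\varepsilon=(x-t)/t$.
The singular values of $F$ are the products of $d$ univariate singular values.
A product that exceeds $\theta^{t+1}$ has at most $t$ factors other than $1$, and
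these come from a finite set. As before, this shows that $\sigma(n)=\theta^{t+1}$
for large $d$. The lower bound follows from Lemma~\ref{limit} and
$\norm b_{F_1}=1/\theta$.

For the upper bound, choose a measurable map from $\IT$ to the univariate domain
that carries the uniform distribution to the given measure.
By composing with this map in each variable, we regard the elements of $F$ as
functions on $\IT^d$. Integrals and $L^2$-norms do not change.
Let $F_1^0$ be the orthogonal complement of the constants in $F_1$.
Its elements $g$ satisfy $I(g)=0$ and $\norm g_2\leq\theta\norm g_{F_1}$.
By compactness, there is some $K$ such that
\[
 \sum_{\abs m>K}\abs{\hat g(m)}^2\leq\frac{\theta^{4t+4}}{2t+1}\norm g_{F_1}^2
 \qquad\text{for all } g\in F_1^0.
\]
Write $f\in F$ as the orthogonal sum of functions $f_u$, where $f_u$ belongs to the
tensor product with the factor $F_1^0$ for $j\in u$ and the constants for
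$j\notin u$. All frequencies of $f_u$ have the support $u$.
If $\abs u\geq2t+2$, we use $\norm{f_u}_2\leq\theta^{\abs u}\norm{f_u}_F$.
If $\abs u\leq2t+1$, each frequency of $f_u$ outside $\mathcal A_d(t,K)$ has an entry
with $\abs{k_j}>K$. Summing over $j\in u$, we see that these frequencies contribute
at most $\theta^{4t+4}\norm{f_u}_F^2$ to $\norm{f_u}_2^2$. Altogether,
\[
 \sum_{k\notin\mathcal A_d(t,K)}\lambda^{\abs k_0}|\hat f(k)|^2
 \leq\left(\lambda\theta^2\right)^{2t+2}\norm f_F^2.
\]
For $d\geq C(\varepsilon,K)\,t$, Theorem~\ref{variance} gives \eqref{goal}, and thus
the claim with $C_x=26\lambda^{t+1}$.
\end{proof}

\begin{rem}[Size of the constants]
The base $(70\theta/\sqrt\varepsilon)^{2/(1+\varepsilon)}$ that results from
Theorem~\ref{torus}(b) has to be compared with the base $\theta$ that results from
\eqref{old}. For $\varepsilon=1/10$, it is smaller as soon as $r\geq7$.
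However, our $C_\varepsilon$ is far too large for computations, and we make no claim
about the numerical example with $d=500$ in \cite{k}.
We do not know whether Corollary~\ref{range} holds with $r_0=1$.
\end{rem}

\section{Equal Weights on the Cube}\label{equal}

We describe a point of $[0,1]^d$ by the binary digits of its coordinates.
For a finite set $J$ of digit positions, the Walsh function ${\rm wal}_J$ is $-1$
raised to the sum of these digits. In this section, $\hat f(J)$ denotes the
coefficients of $f$ in this orthonormal basis.

\begin{lemma}\label{walsh}
If $F$ is the Sobolev space of mixed smoothness $r\geq2$ on $[0,1]^d$, then
\[
 \sum_J11^{\abs J}|\hat f(J)|^2\leq\norm f_F^2\qquad\text{for all } f\in F.
\]
\end{lemma}

\begin{proof}
Both sides are squares of Hilbert tensor product norms, so we may assume $d=1$.
Let $D_a$ be the orthogonal projection onto the Walsh functions with $a\in J$.
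Then $D_af$ is half the difference between $f$ and $f$ with the $a$-th digit flipped.
Let $\eta_a=2^{-a}$, and let $E_a$ be the set of points whose $a$-th digit is zero.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{first}
 \norm{D_af}_2^2=\frac12\int_{E_a}\abs{f(y+\eta_a)-f(y)}^2\d y
 \leq\frac{\eta_a}2\int_0^1{\rm dist}(y,2\eta_a\IZ)\abs{f'(y)}^2\d y.
\end{equation}
The function ${\rm dist}(y,2\eta_a\IZ)-\eta_a/2$ has a primitive that vanishes at $0$
and $1$ and is bounded by $\eta_a^2/8$. Integration by parts shows that
\begin{align*}
 \sum_J\abs J\,|\hat f(J)|^2=\sum_{a\geq1}\norm{D_af}_2^2
 &\leq\sum_{a\geq1}\left(\frac{\eta_a^2}4\norm{f'}_2^2
 +\frac{\eta_a^3}8\norm{f'}_2\norm{f''}_2\right)\\
 &=\frac1{12}\norm{f'}_2^2+\frac1{56}\norm{f'}_2\norm{f''}_2.
\end{align*}
For $a>b$, the set $E_a$ fills at most half of any interval of length $\eta_b$. Hence
\[
 \norm{D_aD_bf}_2^2=\frac14\int_{E_a\cap E_b}
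 \abs{\int_0^{\eta_a}\!\!\int_0^{\eta_b}f''(y+u+v)\,\d v\,\d u}^2\d y
 \leq\frac{\eta_a^2\eta_b^2}8\norm{f''}_2^2.
\]
The sum of these bounds over $a>b$ is $16^{-b}\norm{f''}_2^2/24$.

The sequence $11^s-1-10s$ is nondecreasing and vanishes for $s\in\{0,1\}$.
If $a>b$ are the two largest elements of $J$, then $\abs J\leq b+1$. Therefore,
\[
 \sum_J\left(11^{\abs J}-1-10\abs J\right)|\hat f(J)|^2
 \leq\sum_{b\geq1}\frac{11^{b+1}-11-10b}{24\cdot16^b}\norm{f''}_2^2
 =\frac{128}{135}\norm{f''}_2^2.
\]
The left hand side in the lemma is thus at most
\[
 \norm f_2^2+\frac56\norm{f'}_2^2+\frac5{28}\norm{f'}_2\norm{f''}_2
 +\frac{128}{135}\norm{f''}_2^2.
\]
It remains to use $\frac5{28}uv\leq\frac16u^2+\frac1{20}v^2$ and
$\frac1{20}+\frac{128}{135}<1$.
\end{proof}

Let $q$ be a large power of two and $t\in\IN$. Let $\mathcal R$ be the set of the
$q^t$ polynomials $P(z)=\sum_{i=1}^tc_iz^{2i-1}$ over $\IF_q$.
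We call a set $S\subset\IF_q$ a \emph{codeword} if $\abs S$ is even and
$\sum_{z\in S}z^{2i-1}=0$ for $i=1,\dots,t$. This is the extended binary BCH code.
We need two classical facts, see \cite[Chapter~9]{ms}.
Distinct codewords differ in at least $2t+2$ elements, and the bound of Weil,
Carlitz and Uchiyama states that
\begin{equation}\label{weil}
 \Bigl|\sum_{z\in\IF_q}(-1)^{\tr P(z)}\Bigr|\leq(2t-2)\sqrt q
 \qquad\text{for all } P\in\mathcal R\setminus\{0\}.
\end{equation}

\begin{alg}
Call the first $m=\lceil\log_2d\rceil$ digits of each coordinate \emph{leading}, and
let $q$ be the smallest power of two with $q\geq dm$.
\begin{itemize}
 \item Assign distinct elements $z_\iota\in\IF_q$ to the leading positions $\iota$
 uniformly at random, and draw independent uniform bits $\xi_\iota$.
 \item For each $(c,P)\in\IF_2\times\mathcal R$, form a node with the leading digits
 $c+\tr P(z_\iota)+\xi_\iota$. All other digits of all nodes are independent uniform
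 bits.
 \item Let $Q(f)$ be the mean of $f$ over these $n_1=2q^t$ nodes.
\end{itemize}
\end{alg}

\begin{proof}[Proof of Theorem~\ref{cube}]
The function $b(y)=\sqrt{12}\,(y-1/2)$ has $\norm b_2=1$ and squared Sobolev norm
$13$, and it is orthogonal to the constants in both spaces.
The lower bound follows from Lemma~\ref{limit}. The functions $\phi_u$ from its proof
also show that $\sigma(n)\geq13^{-\lceil x\rceil/2}$ for large $d$.
Note that $13^{0.93}<11$.

For the upper bound, we use the above algorithm with $t=\l\!\!\!\phantom{.}\lfloor x\rfloor$.
The joint distribution of the nodes is invariant under flipping any digit in all
nodes at once. Hence $Q$ is unbiased and the variables $Q({\rm wal}_J)$ are
uncorrelated, so that
\begin{equation}\label{var}
 \IE\abs{I(f)-Q(f)}^2=\sum_{J\neq\emptyset}|\hat f(J)|^2\,\IE\abs{Q({\rm wal}_J)}^2.
\end{equation}
If $J$ contains a position that is not leading, the last expectation is $1/n_1$.
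By \eqref{first}, the sum of $|\hat f(J)|^2$ over all these $J$ is at most
\[
 \sum_{j=1}^d\sum_{a>m}\frac{4^{-a}}2\norm{\partial_jf}_2^2\leq d^{-2}\norm f_F^2.
\]

If $J$ consists of $s$ leading positions, then $\abs{Q({\rm wal}_J)}$ is one if
$\{z_\iota:\iota\in J\}$ is a codeword and zero otherwise.
Let $p_s$ be the probability that a uniformly chosen set $S\subset\IF_q$ of size $s$
is a codeword. It vanishes for $1\leq s\leq2t+1$.

Let $s\geq2t+2$. Any $s-t$ elements lie in at most one codeword of size $s$, which
gives $p_s\leq\binom{q-s+t}t^{-1}$. We use this for $s\leq q/2$ and the bound
$p_s\leq1$ for $s>q/2$. With a constant $c_t$ that depends only on $t$, we obtain
\begin{equation}\label{crude}
 n_1p_s\leq c_t\,s^t.
\end{equation}
For fixed $s$, we need a more precise estimate. By orthogonality of characters,
\[
 n_1p_s=\sum_{(c,P)}\IE\prod_{z\in S}(-1)^{c+\tr P(z)}.
\]
The two terms with $P=0$ contribute at most $2$. For $P\neq0$, let $\beta$ be the
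left hand side of \eqref{weil}. Up to sign, the corresponding term is the coefficient
of $y^s$ in $(1-y^2)^{(q-\beta)/2}(1+y)^\beta$, divided by $\binom qs$.
Since $\beta=O(\sqrt q)$, it is $O(q^{-s/2})$. For each fixed $s\geq2t+2$, this shows
\[
 n_1p_s\leq2+O(q^{t-s/2})=2+o(1)\qquad\text{as } d\to\infty.
\]
Together with \eqref{crude}, it follows that
\[
 \sup_{s\geq1}\,11^{-s}n_1p_s\leq(2+o(1))\,11^{-2t-2}.
\]
By \eqref{var} and Lemma~\ref{walsh}, the variance of $Q$ on $F_\circ$ is at most
$(2+o(1))\,11^{-2t-2}/n_1$. Finally, $n/n_1$ tends to infinity, and we average
$\lfloor n/n_1\rfloor$ independent copies of $Q$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{cdl} A.~Cohen, M.\,A.~Davenport, D.~Leviatan:
On the stability and accuracy of least squares approximations.
Found. Comput. Math. 13, 2013.

\bibitem{dillon} T.~Dillon:
Fixed-strength spherical designs. Preprint, 2025.

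\bibitem{gs} M.\,B.~Giles, L.~Szpruch:
Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without
L\'evy area simulation. Ann. Appl. Probab. 24, 2014.

\bibitem{gk} T.~Goda, D.~Krieg:
A simple universal algorithm for high-dimensional integration. arXiv:2411.19164.

\bibitem{hnp} C.~Haberstich, A.~Nouy, G.~Perrin:
Boosted optimal weighted least-squares. Math. Comp. 91, 2022.

\bibitem{h} S.~Heinrich:
Lower bounds for the complexity of Monte Carlo function approximation.
J. Complexity 8, 1992.

\bibitem{k} D.~Krieg:
Optimal Monte Carlo methods for $L^2$-approximation.
Constr. Approx. 49, 2019. arXiv:1705.04567.

\bibitem{k2} D.~Krieg:
Tensor power sequences and the approximation of tensor product operators.
J. Complexity 44, 2018.

\bibitem{kv} D.~Krieg, J.~Vyb\'iral:
New lower bounds for the integration of periodic functions.
J. Fourier Anal. Appl. 29, 2023.

\bibitem{kknu} P.~Kritzer, F.\,Y.~Kuo, D.~Nuyens, M.~Ullrich:
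Lattice rules with random $n$ achieve nearly the optimal
$\mathcal O(n^{-\alpha-1/2})$ error independently of the dimension.
J. Approx. Theory 240, 2019.

\bibitem{ksu} T.~K\"uhn, W.~Sickel, T.~Ullrich:
Approximation of mixed order Sobolev functions on the $d$-torus: asymptotics,
preasymptotics, and $d$-dependence. Constr. Approx. 42, 2015.

\bibitem{kup} G.~Kuperberg:
Numerical cubature using error-correcting codes. SIAM J. Numer. Anal. 44, 2006.

\bibitem{ms} F.\,J.~MacWilliams, N.\,J.\,A.~Sloane:
The Theory of Error-Correcting Codes. North-Holland, 1977.

\bibitem{owen} A.\,B.~Owen:
Orthogonal arrays for computer experiments, integration and visualization.
Statist. Sinica 2, 1992.

\bibitem{rao} C.\,R.~Rao:
Factorial experiments derivable from combinatorial arrangements of arrays.
Suppl. J. Roy. Statist. Soc. 9, 1947.

\bibitem{rg} C.-H.~Rhee, P.\,W.~Glynn:
Unbiased estimation with square root convergence for SDE models.
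Oper. Res. 63, 2015.

\bibitem{stroud} A.\,H.~Stroud:
Quadrature methods for functions of more than one variable.
Ann. New York Acad. Sci. 86, 1960.

\bibitem{u} M.~Ullrich:
A Monte Carlo method for integration of multivariate smooth functions.
SIAM J. Numer. Anal. 55, 2017.

\bibitem{zs} J.~Zech, C.~Schwab:
Convergence rates of high dimensional Smolyak quadrature.
ESAIM Math. Model. Numer. Anal. 54, 2020.

\end{thebibliography}

\end{document}
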